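# Limits of One-Pass Insertion and Filtering Algorithms for $k$-Submodular Maximization under a Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha, Pham, Tran and Hoang proposed algorithms with ratios $1/19$ and $1/5-\epsilon$ for non-monotone $k$-submodular maximization under a knapsack constraint (kSMK). They save a factor $\log n$ in queries by holding only a constant number of solutions. This paper asks how far such algorithms can be improved.

We first study *insertion algorithms*, which make one pass and may extend, copy or discard feasible candidate solutions. Even with randomization and $2^{o(n)}$ queries, they need $\Omega(\log n)$ candidates to exceed $k/(3k-1)$, or $1/3$ when $k=2$, by a constant. This bound is for unrestricted costs, and it becomes $\Omega(\log\log n)$ for costs of polynomial length. Conversely, a randomized insertion algorithm reaches $1/3-\epsilon$ with $O_\epsilon(1)$ candidates and $O_\epsilon(nk)$ queries. So $1/3$ is the exact limit for constantly many candidates, both for $k=2$ and as $k\to\infty$.

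We then allow stored elements to be recombined freely. A deterministic one-pass algorithm with $O(nk)$ queries that drops at least half of the elements on arrival cannot exceed $(4k-2)/(9k-5)\le 6/13$.

**Index Terms:** Lower bound, $k$-submodular maximization, knapsack constraint, non-monotone, streaming.

## I. Introduction

$k$-submodular functions model diminishing returns when each selected element also receives one of $k$ positions, such as a topic in influence maximization or a type in sensor placement [3]. Let $V$ be a ground set of $n$ elements, let $[k]=\{1,\dots,k\}$, and let $(k+1)^V$ be the family of tuples of $k$ disjoint subsets of $V$, called **$k$-sets**.

**Definition 1** ($k$-submodularity). A function $f:(k+1)^V\to\mathbb R_+$ is $k$-submodular if $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$ for all $\mathbf x=(X_i)$ and $\mathbf y=(Y_i)$. The $i$-th sets of $\mathbf x\sqcap\mathbf y$ and $\mathbf x\sqcup\mathbf y$ are $X_i\cap Y_i$ and $(X_i\cup Y_i)\setminus\bigcup_{j\ne i}(X_j\cup Y_j)$.

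**Definition 2** (The kSMK problem). Given such a function, a budget $B$ and costs $0<c(e)\le B$, find a $k$-set of total cost at most $B$ with the largest value. This value is denoted by $\mathsf{opt}$.

Pham et al. [2] obtained the ratio $1/5-\epsilon$ with $O(nk\log(n)/\epsilon)$ queries. Ha et al. [1] removed the logarithm. Their algorithm LAA filters the stream in one pass and estimates $\mathsf{opt}$. Their algorithm RLA uses the estimate to grow $O(1/\epsilon)$ threshold solutions side by side.

The ratio $1/2$ has since been reached offline with $O(n^3k^2)$ queries [7]. The earlier lower bounds that we know for kSMK all stop at $1/2$ or above. It is therefore natural to hope that better thresholds and better position rules bring the designs of [1] to $1/2$. We show that they cannot.

### A. Our contribution

- **A lower bound for the design of RLA** (Theorem 1). A randomized insertion algorithm with $2^{o(n)}$ queries needs $\Omega(\log n)$ candidates to beat $\rho_k$ by a constant, where
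$$\rho_2=\tfrac13,\qquad \rho_k=\tfrac{k}{3k-1}\quad(k\ge3).$$
Thus the factor removed in [1] must return in the number of candidates. The instances use very long costs. For costs of polynomial length we obtain $\Omega(\log\log n)$.
- **A lower bound for the design of LAA** (Theorem 2). Consider deterministic one-pass algorithms with $O(nk)$ queries that drop at least half of the elements on arrival. Their ratio is at most $(4k-2)/(9k-5)$, which decreases from $6/13$ to $4/9$. This holds with integer costs and $B=O(\log n)$.
- **A matching algorithm** (Theorem 3). A randomized insertion algorithm with $O_\epsilon(1)$ candidates has ratio $1/3-\epsilon$. Its deterministic version has ratio $1/4-\epsilon$, and $1/3-\epsilon$ for monotone $f$. The hidden constant is $2^{\mathrm{poly}(1/\epsilon)}$, so the algorithm serves to show tightness rather than for practical use.

**Table I.** Results for non-monotone kSMK. Earlier results are quoted as their authors state them.

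| Reference | Ratio | Queries | Setting |
|---|---|---|---|
| LAA [1] | $1/19$ | $O(nk)$ | deterministic, one pass |
| RLA [1] | $1/5-\epsilon$ | $O(nk/\epsilon)$ | deterministic, after LAA |
| [7] | $1/2$ | $O(n^3k^2)$ | randomized, offline |
| [6] | at most $k/(2k-1)$ | $2^{o(n)}$ | all algorithms |
| **Theorem 1** | at most $\rho_k$ | $2^{o(n)}$ | randomized insertion, $o(\log n)$ candidates |
| **Theorem 2** | at most $\frac{4k-2}{9k-5}$ | $O(nk)$ | deterministic, one pass, half dropped on arrival |
| **Theorem 3** | $1/3-\epsilon$ | $O_\epsilon(nk)$ | randomized insertion, $O_\epsilon(1)$ candidates |

*Organization.* Section II reviews related work and Section III defines the models. Section IV gives the lower bounds, Section V the algorithm, and Section VI the conclusion. All proofs are in the Appendix.

## II. Related work

Without constraints, Ward and Živný [4] showed that greedy has ratio $1/3$. Iwata et al. [5] obtained $1/2$ with randomization, and $k/(2k-1)$ for monotone functions. Chen [6] proved that the last ratio is optimal, following the hidden-partition method of Feige et al. [9]. We use Chen's functions as a component. Under a knapsack, Wang [8] obtained $1/2$ for monotone functions. Chen et al. [7] obtained $1/2$ in general by randomizing between the two best positions, and our algorithm borrows their rule.

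In streams, parallel thresholds go back to Badanidiyuru et al. [10], and the acceptance rule of LAA goes back to Kuhnle [11]. Spaeh et al. [12] give online and streaming algorithms for constrained $k$-submodular problems. Feldman et al. [13] proved that one pass with small memory cannot beat $1/2$ for monotone submodular functions, which carries over to kSMK. The bounds of [14] for non-monotone set functions do not carry over directly, because these functions violate pairwise monotonicity.

Insertion algorithms are the online case of the branching model of Alekhnovich et al. [15]. A last element whose cost complements earlier ones is a standard device in online knapsack [16]. Our marking game is inspired by the lower bound of Cormode and Veselý [17] for quantile summaries, although its statement and proof differ. In Theorem 2, an element whose worth is revealed only by later arrivals is used as in [13]. In Theorem 3, we replace an optimal element by an earlier one of similar gain, as in [18]. We also use non-negativity to find a harmless choice among many disjoint ones, as in [19].

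## III. Preliminaries

**Notations.** We write $supp(\mathbf x)$ for the set of elements of $\mathbf x$, $|\mathbf x|$ for their number and $c(\mathbf x)$ for their cost. The empty $k$-set is $\mathbf 0$, and $(e,i)$ is the element $e$ in position $i$. We write $\mathbf x\sqsubseteq\mathbf y$ if $X_i\subseteq Y_i$ for all $i$. Also, $\Delta_{(e,i)}f(\mathbf x)=f(\mathbf x\sqcup(e,i))-f(\mathbf x)$ and $z_+=\max\{z,0\}$.

**The objective function.** We assume $k\ge2$, $f(\mathbf 0)=0$ and an exact value oracle. By [4], $f$ is $k$-submodular if and only if it has the following two properties.

- *Orthant submodularity:* $\Delta_{(e,i)}f(\mathbf x)\ge\Delta_{(e,i)}f(\mathbf y)$ for $\mathbf x\sqsubseteq\mathbf y$ and $e\notin supp(\mathbf y)$.
- *Pairwise monotonicity:* $\Delta_{(e,i)}f(\mathbf x)+\Delta_{(e,j)}f(\mathbf x)\ge0$ for $i\ne j$ and $e\notin supp(\mathbf x)$.

In particular, $f(\mathbf x\sqcup\mathbf y)\le f(\mathbf x)+f(\mathbf y)$, and every monotone submodular function of $supp(\mathbf x)$ is $k$-submodular.

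**The models.** An algorithm knows $n$, $k$ and $B$. The elements arrive one at a time with their costs, and queries involve only elements that have arrived. The ratio of a randomized algorithm is measured in expectation on a fixed instance.

**Definition 3** (Insertion algorithm). After the $t$-th element $e_t$, an insertion algorithm of *width* $w$ holds a family $\mathcal S_t$ of at most $w$ feasible $k$-sets, called candidates. Here $\mathcal S_0=\emptyset$. Each member of $\mathcal S_t$ equals $\mathbf s$ or $\mathbf s\sqcup(e_t,i)$ for some $\mathbf s\in\mathcal S_{t-1}\cup\{\mathbf 0\}$. The output belongs to $\mathcal S_n\cup\{\mathbf 0\}$. Other memory is unlimited, and queries need not be candidates or even feasible.

The threshold loop of RLA, together with the best single element, has width $O(1/\epsilon)$.

**Definition 4** (Filtering algorithm). Before the next element arrives, a filtering algorithm either keeps the current element or *drops it on arrival*. A dropped element appears in no later query and not in the output. Kept elements may be used in any way.

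LAA is a filtering algorithm.

## IV. The lower bounds

Both constructions first present many cheap elements. An expensive element then arrives and reveals how much budget is left for them. The algorithm must be ready for every possible remainder, and the following game shows that it cannot be.

### A. A marking game

The game has $N$ rounds. In round $t$, item $t$ is inserted into a linear order $\prec$ on $[t]$. A *player*, who sees only the order so far, then marks a set $M_t\subseteq[t]$ of at most $w$ items. We use the following notation.

- $D$ is an initial segment of the final order.
- An item $a\in D$ is *protected* if, for every $t\ge a$, some $\mu\in M_t\cap D$ satisfies $a\preceq\mu$.
- $r(t)$ is the *rank* of item $t$. It is the midpoint of the ranks of its two neighbours at insertion, with $0$ and $2^N$ as end values. Ranks are distinct integers in $[1,2^N-1]$ that increase along $\prec$.

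**Lemma 1.** Let $w\ge1$ and $1/\delta\ge2$ be integers, and let $N\ge(8/\delta^2)^{4w/\delta+1}$. For every randomized player there are a fixed order and an initial segment $D$ such that $|D|\ge(1-\delta)N$ and the expected number of protected items is at most $\delta N$.

*Proof.* See the Appendix.

We also need functions with hidden positions. The monotone case of the next lemma is due to Chen [6]. The other case adapts [9].

**Lemma 2.** Let $0<\delta<1/8$ and $|U|=m$. Let $\alpha=k/(2k-1)$, or let $k=2$ and $\alpha=1/2$. There are $k$-submodular functions $g_\sigma:(k+1)^U\to[0,1]$ for $\sigma\in[k]^U$, with $g_\sigma(\mathbf 0)=0$, and a concave non-decreasing function $\gamma$ with values in $[0,1]$, such that:

1. $\gamma(s)\le\min\{\alpha+2\delta,\ 2s/m\}$;
2. for each fixed $\mathbf x$ and uniform $\sigma$, $\Pr[g_\sigma(\mathbf x)\ne\gamma(|\mathbf x|)]\le e^{-\delta^2m/2}$;
3. the restriction of $\sigma$ to any $W\subseteq U$ has $g_\sigma$-value at least $(1-\delta)|W|/m$.

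For $\alpha=k/(2k-1)$, the functions $g_\sigma$ are monotone.

*Proof.* See the Appendix.

### B. Insertion algorithms

Here items are cheap elements, ordered by cost, and each candidate marks its costliest item. The last element leaves room for exactly the items of $D$. A candidate that can still take it contains only protected items, so it is nearly empty. Every other candidate is limited by the hidden positions.

**Theorem 1.** For every $k\ge2$ and $\epsilon>0$ there is $c_0>0$ such that the following holds for all large $n$. No randomized insertion algorithm of width at most $c_0\log n$ that makes at most $2^{c_0n}$ queries has ratio $\rho_k+\epsilon$. For infinitely many $n$, the same holds for width $c_0\log\log n$ on instances with integer costs of $O(n\log n)$ bits. For $k\ge3$ the instances are monotone.

*Proof.* See the Appendix.

On these instances $\mathsf{opt}$ is within a factor $1+\epsilon$ of a number fixed in advance. An estimate of $\mathsf{opt}$, which RLA obtains from LAA, therefore does not help.

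### C. Filtering algorithms

Deleting elements from a candidate defeats the previous instance. We now let items be terms of the objective that saturate at very different speeds. Each query marks the fastest term that it leaves unsaturated. For every unprotected term of $D$, we hide elements that fill it quickly among those already dropped.

**Theorem 2.** Fix $k\ge2$, $\epsilon>0$ and an integer $q\ge1$, which may depend on $k$. Let $n$ be large, and consider a deterministic filtering algorithm that makes at most $qn$ queries in total. There is a monotone instance with integer costs and $B=O(\log n)$ on which the algorithm either drops fewer than $n/2$ elements on arrival, or returns a value of at most
$$\Big(\frac{4k-2}{9k-5}+\epsilon\Big)\mathsf{opt}.$$

*Proof.* See the Appendix.

On these instances the first element has constant value, $f\le3$, and singletons take only constantly many values. Each element accepted by LAA multiplies its current value by at least $1+1/B$. So LAA keeps only $O(\log n)$ elements if ties favour the stored singleton. The theorem says nothing about randomized algorithms, or about algorithms that buffer most elements before dropping them.

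## V. The algorithm

Algorithm 1 applies a density threshold to small elements, as RLA does, and branches on large ones. Let $1/\epsilon\ge20$ be an integer. For a $k$-set $\mathbf s$ and a new element $e$, let $y_1\ge y_2$ be the two largest gains $\Delta_{(e,i)}f(\mathbf s)$, attained in positions $i_1\ne i_2$.

A **tree** has a value guess $v$, a size bound $\theta$ and a density $\tau$. Put $\eta=\epsilon\theta$. An element is *small* if $c(e)\le\theta B$ and *large* otherwise. The tree starts with one run at $\mathbf 0$ and grows as follows.

- A **run** holds a $k$-set $\mathbf s$ and reads the later small elements. It skips $e$ if $y_1<\tau c(e)$ or if $e$ does not fit. Otherwise, if $y_2<\tau c(e)$, it adds $(e,i_1)$. Otherwise it adds $(e,i_j)$ with probability $y_j/(y_1+y_2)$, for $j=1,2$. Different runs use independent coins. The *deterministic version* always uses $i_1$.
- A run saves a **snapshot** of $\mathbf s$ when it starts, and again whenever $f(\mathbf s)$ has grown by at least $\eta v$ since its last snapshot.
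- A snapshot $\mathbf p$ reads the later large elements. The *type* of $e$ is $(\lceil c(e)/(\theta^2B)\rceil,\lfloor y_1/(\eta v)\rfloor)$, with gains taken at $\mathbf p$. For each of the first $1/\eta$ elements of each type, it starts runs at $\mathbf p\sqcup(e,i_1)$ and $\mathbf p\sqcup(e,i_2)$, if these are feasible.

**Algorithm 1: Branching Threshold Algorithm**

1. Set $\mathbf x\leftarrow\mathbf 0$.
2. For each arriving element $e$:
   - (a) If $y_1\ge c(e)f(\mathbf x)/B$, with gains taken at $\mathbf x$, add $(e,i_1)$ to $\mathbf x$.
   - (b) Call $v\in\{2^j:j\in\mathbb Z\}$ *active* if $\epsilon v\le f(\mathbf x)\le8v$. Discard the trees of inactive guesses.
   - (c) For each newly active $v$, each $\theta\in\{\epsilon^2,\epsilon^5\}$ and each $\tau\in\{j\epsilon v/B:j\in[\epsilon^{-5}]\}$, start $4/\epsilon^2$ independent trees.
   - (d) Pass $e$ to all trees. Update the best $k$-set seen among all runs and all single pairs.
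3. Return that $k$-set.

The $k$-set $\mathbf x$ may be infeasible and serves only to estimate $\mathsf{opt}$. Step (a) follows LAA, but it chooses the position by marginal gain rather than by singleton value. Our proof of Lemma 4 needs this change. Lemma 3 collects known inequalities [4], [7].

**Lemma 3.** Let $\mathbf s\sqsubseteq\mathbf h$ and $e\notin supp(\mathbf h)$. Put $a_i=\Delta_{(e,i)}f(\mathbf h)$ and $a_0=0$.

1. $y_1\ge0$, $-a_{i_1}\le y_2$, and $a_\ell-a_{i_1}\le2(y_2)_+$ for all $\ell\in[k]$.
2. If $y_2>0$ and $j\in\{1,2\}$ is drawn with probability $y_j/(y_1+y_2)$, then $\mathbb E[y_j+a_{i_j}]\ge a_\ell$ for all $\ell\in\{0\}\cup[k]$.

**Lemma 4.** After every prefix of the stream, the optimum of that prefix lies between $f(\mathbf x)/4$ and $4f(\mathbf x)$.

**Theorem 3.** Algorithm 1 is an insertion algorithm of width $w=2^{O(\epsilon^{-5}\log(1/\epsilon))}$ that makes $O(wk)$ queries per element. Its ratio is at least $1/3-5\epsilon$. Its deterministic version has ratio at least $1/4-5\epsilon$, and at least $1/3-5\epsilon$ if $f$ is monotone.

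*Proofs.* See the Appendix.

## VI. Conclusion

For randomized insertion algorithms with constant width and subexponentially many queries, the best ratio for kSMK is exactly $1/3$ when $k=2$. It lies between $1/3$ and $k/(3k-1)$ when $k\ge3$. Deterministic linear-query algorithms that drop half of the stream on arrival cannot exceed $6/13$.

These bounds concern the two designs of [1], not every algorithm with $O(nk)$ queries. We leave open the exact limit for filtering algorithms, and whether deterministic insertion algorithms of constant width reach $1/3$ for non-monotone functions.

## Appendix: The proofs of Lemmas and Theorems

### Proof of Lemma 1

We build the order and $D$ round by round. The construction uses the distribution of the player's marks, but not their outcomes.

In round $t$, insert item $t$ above all items of the current $D$ and below all other items, and add it to $D$. On $D$, the order $\prec$ is then the usual order of the integers.

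Call $a\in D$ *live* in round $t$ if, for every $t'$ with $a\le t'\le t$, some $\mu\in M_{t'}\cap D$ has $\mu\ge a$. This is a random event. An item that stops being live never becomes live again. The items that are live at the end are exactly the protected ones.

A *cut of length* $s\in[t]$ removes from $D$ all its items in $(t-s,t]$. This keeps $D$ an initial segment. As long as a cut of some length $s$ lowers the expected number of live items by at least $s/\delta$, perform it. When no such cut remains, go to the next round.

Each round creates at most one live item. So the lengths of all cuts sum to at most $\delta N$, and $|D|\ge(1-\delta)N$ at the end.

Let $\pi(a)$ be the probability that $a$ is protected, and suppose that $\sum_a\pi(a)>\delta N$. Choose $t\in\{0,\dots,N\}$ maximizing $\sum_{a\le t}(\pi(a)-\delta/2)$. The maximum exceeds $\delta N/2$, so $t>\delta N/2$. Maximality also gives
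$$\sum_{t-s<a\le t}\pi(a)\ge\frac{\delta s}{2}\qquad\text{for all }s\le t.$$

Put $\lambda=8/\delta^2$ and $d=4w/\delta$, so that $t\ge\lambda^d$. The $d$ intervals $I_i=(t-\lambda^{i+1},t-\lambda^i]$, $0\le i<d$, are disjoint. Hence some $I_i$ meets $M_t$ with probability at most $w/d=\delta/4$.

Consider the cut of length $\lambda^i$ at the end of round $t$. Every protected item of $I_i$ is live at that moment. If $I_i\cap M_t=\emptyset$, no item of $I_i$ is live after the cut. So the cut lowers the expected number of live items by at least
$$\Big(\frac{\delta\lambda^{i+1}}2-\lambda^i\Big)-\frac{\delta\lambda^{i+1}}4=\Big(\frac2\delta-1\Big)\lambda^i\ge\frac{\lambda^i}{\delta}.$$
Then round $t$ would not have ended, a contradiction. ∎

### Proof of Lemma 2

Let $am$ and $bm$ count the elements of $\mathbf x$ whose positions agree and disagree with $\sigma$.

For $\alpha=k/(2k-1)$, Chen [6, Section 2] constructs normalized monotone $k$-submodular functions $g_\sigma$ with values in $[0,1]$. They depend only on $(a,b)$ and satisfy $g_\sigma(\sigma)=1$. For each fixed $\mathbf x$, except with probability $e^{-2\delta^2m}$, their value is $\gamma(|\mathbf x|)$, where
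$$\gamma(s)=\frac{1-(1-s/m)^{2-1/k}}{H},\qquad H\ge1,\qquad \frac1H\le\alpha+2\delta.$$
This gives properties 1 and 2.

For $k=2$ and $\alpha=1/2$, put $\gamma(s)=s/m-(s/m)^2/2$ and
$$g_\sigma(\mathbf x)=(a+b)-\tfrac12(a+b)^2+\tfrac12(a-b-\delta)_+^2.$$
The two partial derivatives are $1-a-b\pm(a-b-\delta)_+$. Both are non-increasing in $a$ and in $b$, which gives orthant submodularity.

The two positions of an element raise $a$ and $b$, respectively, by $1/m$. The sum of their gains is twice an increment of $\gamma$ plus a second difference of a convex function. So it is non-negative.

The values lie in $[0,1]$, and $g_\sigma(\sigma)\ge1-\delta$. Property 1 is immediate. Property 2 is Hoeffding's bound on $\Pr[a-b>\delta]$.

In both cases, the value of $\sigma$ restricted to $W$ is submodular in $W$ and depends only on $|W|$. It is therefore concave in $|W|$, which gives property 3. ∎

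### Proof of Theorem 1

Take $\alpha=1/2$ if $k=2$, and $\alpha=k/(2k-1)$ otherwise. Then $\rho_k=\alpha/(1+\alpha)$. Fix $\delta<\min\{\epsilon/6,1/8\}$ with $1/\delta$ an integer.

Write $n=NT+1$, with $T=1$ for the first claim and $T=2^N$ for the second. For small $c_0$ and large $n$, Lemma 1 applies to the width $w$, and the number $Q$ of queries satisfies $(Q+1)e^{-\delta^2(n-1)/2}\le\delta$.

**The instance.** The stream starts with a set $U$ of $N$ consecutive groups of $T$ elements. Each element of group $t$ costs $n^{r(t)}$. A last element $e^*$ follows. The budget is $B=n^{2^N}$, which has $O(n\log n)$ bits when $T=2^N$. Let $\mathbf x_U$ be the restriction of $\mathbf x$ to $U$, and define
$$f_\sigma(\mathbf x)=g_\sigma(\mathbf x_U)+\alpha\,\mathbb 1[e^*\in supp(\mathbf x)],$$
$$f_0(\mathbf x)=\gamma(|\mathbf x_U|)+\alpha\,\mathbb 1[e^*\in supp(\mathbf x)].$$
Both functions are $k$-submodular.

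The algorithm running on $f_0$ defines a player. After group $t$, each non-empty candidate marks the $\prec$-largest group that it meets. Take the order and the segment $D$ from Lemma 1.

Let $C$ be the total cost of the groups in $D$, and set $c(e^*)=B-C$. Ranks are distinct integers, so $C<B$, and each element of a group outside $D$ costs more than $C$.

**The optimum.** The groups of $D$ fit together with $e^*$. By Lemma 2, every $f_\sigma$ has
$$1+\alpha-2\delta\le\mathsf{opt}\le1+\alpha.$$

**The output on $f_0$.** Let $\mathbf s$ be the output, and let $P$ be the number of protected items. If $e^*\notin supp(\mathbf s)$, then $f_0(\mathbf s)\le\alpha+2\delta$.

Otherwise $\mathbf s$ meets only groups of $D$. Suppose it meets group $a$, and let $t\ge a$. By Definition 3, the restriction of $\mathbf s$ to the first $t$ groups was a candidate after group $t$. Its mark lies in $D$ and is $\succeq a$. So $a$ is protected. Hence $|\mathbf s_U|\le PT$ and $f_0(\mathbf s)\le\alpha+2P/N$.

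Since $\mathbb E P\le\delta N$, the two cases give $\mathbb E f_0(\mathbf s)\le\alpha+4\delta$.

**The output on $f_\sigma$.** Fix the coins of the algorithm and draw $\sigma$ uniformly. Except with probability $\delta$, the function $f_\sigma$ agrees with $f_0$ on all queries and on the output of the run on $f_0$. In that event the two runs coincide. Since $f_\sigma\le2$, some $\sigma$ gives expected value at most $\alpha+6\delta$. Finally,
$$\frac{\alpha+6\delta}{1+\alpha-2\delta}<\frac{\alpha}{1+\alpha}+6\delta<\rho_k+\epsilon.\qquad∎$$

### Proof of Theorem 2

Let $\alpha=k/(2k-1)$. Fix $\delta<\min\{\epsilon/3,1/8\}$ with $1/\delta$ an integer, and take $N$ from Lemma 1 for $w=4q$. Define
$$Z_0=1,\qquad Z_{j+1}=9N^2Z_j^3/\delta,\qquad Z=Z_{2^N},$$
$$m=\lceil4\delta^{-2}\ln n\rceil,\qquad B=Zm.$$
Item $a$ has *capacity* $K_a=Z_{2^N-r(a)}$, so capacities decrease along $\prec$. Let $\varphi(u)=1-(1-u)_+^2$. This function is concave, non-decreasing and 2-Lipschitz on $u\ge0$.

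Call an element *light* if it is dropped on arrival and at most $4q$ queries are made while it is the current element. At most $n/4$ dropped elements are not light.

**Step 1: the first part of the stream.** This part consists of groups $1,\dots,N$ of elements of cost $m$. For a set $S$ of these elements, let $n_a(S)$ count its members in groups $a,\dots,N$. Item $a$ is *saturated* in $S$ if $n_a(S)\ge K_a$. We answer queries with $(1-\alpha/2)F_0(S)$, where $S$ is the support and
$$F_0(S)=\frac1N\sum_{a=1}^N\varphi\big(n_a(S)/K_a\big).$$
During group $t$, these answers depend only on the order on $[t]$.

A query made during group $t$ marks its $\prec$-largest unsaturated item in $[t]$, if there is one. The *pattern* of a light element is the set of marks made while it is current. Group $t$ ends as soon as $Z$ of its light elements share a pattern, and this pattern is $M_t$. Each group therefore has at most $2^NZ$ light elements.

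Suppose that for some order this part is unfinished after $n-m$ elements. Complete the stream with worthless elements. The algorithm then drops at most $N2^NZ+m+n/4<n/2$ elements, and the theorem holds.

Otherwise we have defined a deterministic player. Take the order and $D$ from Lemma 1. Let $K$ be the largest capacity outside $D$, with $K=1$ if $D=[N]$, and put $L=8NK^3$. Since $NL+1\le9N^2K^3$,
$$NL+1\le\delta K_a\le\delta Z\qquad\text{for all }a\in D.\tag{1}$$

**Step 2: hiding useful elements.** Let $A$ be the set of unprotected items of $D$, so $|A|\ge(1-2\delta)N$. For each $a\in A$, choose $t(a)\ge a$ such that no $\mu\in M_{t(a)}\cap D$ has $\mu\succeq a$.

Choose a set $T_a$ of $L$ light elements of group $t(a)$ with pattern $M_{t(a)}$. By (1), these sets can be taken disjoint. Let $\beta_a(S)=1$ if every item $b\notin D$ with $b\le t(a)$ is saturated in $S$, and let $\beta_a(S)=0$ otherwise. Define
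$$F=\frac1N\sum_{a=1}^N\psi_a,\qquad\psi_a(S)=\varphi\Big(\frac{n_a(S)}{K_a}+\beta_a(S)\frac{|S\cap T_a|}{L}\Big),$$
where the second summand is absent for $a\notin A$. We prove three properties of $F$.

*(i) $F$ agrees with $F_0$ on every query and on the output.* An element of $T_a$ occurs only in queries made while it is current. Let $S$ be such a query. The $a$-th terms can differ only if $\beta_a(S)=1$ and $a$ is unsaturated. In that case the query has a mark $\mu\succeq a$, and $\mu\in M_{t(a)}$. Since $\mu$ is unsaturated and $\beta_a(S)=1$, we have $\mu\in D$. This contradicts the choice of $t(a)$.

*(ii) $F(\bigcup_aT_a)\ge1-2\delta$.* As $L\ge K$, we have $\beta_a(T_a)=1$, and so $\psi_a(T_a)=1$ for each $a\in A$. Every $\psi_a$ is monotone.

*(iii) $F$ is submodular.* Fix $S$ and distinct $e,e'\notin S$. Write
$$\partial\psi=\psi(S+e+e')-\psi(S+e)-\psi(S+e')+\psi(S).$$
If $a\notin A$ or $\beta_a(S)=1$, then on these four sets $\psi_a$ is a concave function of a non-negative modular function. Hence $\partial\psi_a\le0$.

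It remains to treat the items $a\in A$ with $\beta_a(S)=0$. If there are any, let $b$ be the item of smallest index outside $D$ that is unsaturated in $S$. All remaining items have $t(a)\ge b$.

- Suppose one of the two elements, say $e$, lies in a group before $b$. Then $e\notin T_a$, and adding $e$ to $S$ or to $S+e'$ does not change $\beta_a$. So $e$ raises the argument of $\varphi$ by the same amount at both sets. The argument is at least as large at $S+e'$, so concavity gives $\partial\psi_a\le0$.
- Suppose both lie in groups $b,\dots,N$. Since $n_b(S)\le K_b-1$, we have $\partial\psi_b\le-1/K_b^2\le-1/K^2$. Each of the four sets has at most $K_b+1\le2K$ members in $T_a$. On these sets, $0\le\psi_a-\varphi(n_a/K_a)\le4K/L$. Thus $\partial\psi_a\le8K/L=1/(NK^2)$ for each remaining $a$.

In both cases $\sum_a\partial\psi_a\le0$.

**Step 3: the rest of the stream.** Next present *big* elements of cost $B-(NL+1)m$, which exceeds $B/2$ by (1). Stop as soon as one of them, $e^*$, is dropped on arrival. If this does not happen within the first $n-m$ elements, the count in Step 1 again proves the theorem.

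Then present a set $U$ of $m$ elements of cost $1$. Fill the remaining places with worthless elements of cost $B$.

For a $k$-set $\mathbf x$, let $S$ be its support in the first part and $W$ its set of big elements. Let $g=g_\sigma(\mathbf x_U)$ be the monotone function of Lemma 2. Put $f(\mathbf x)=(1-\alpha/2)F(S)+G(\mathbf x)$, where $G$ and its gains are as follows.

| $W$ | $G$ | gain of $e^*$ | gain of another big element | gain in $U$ |
|---|---|---|---|---|
| empty | $g/2$ | $1$ | $1-g/2$ | $\Delta g/2$ |
| $\{e^*\}$ | $1+g/2$ | n/a | $(1-g)/2$ | $\Delta g/2$ |
| $\{e\}$, $e\ne e^*$ | $1$ | $1/2$ | $1/2$ | $0$ |
| two or more | $3/2$ | $0$ | $0$ | $0$ |

All gains are non-negative and do not increase as $\mathbf x$ grows. So $f$ is monotone and $k$-submodular.

Before $U$ arrives we have $g=0$, so the answers do not depend on which element is $e^*$. To choose $\sigma$, run the algorithm with $\gamma(|\mathbf x_U|)$ in place of $g$, which is also a valid instance. Since $(qn+1)e^{-\delta^2m/2}<1$, some $g_\sigma$ agrees with it on all queries and on the output. Fix this $\sigma$.

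**Step 4: the ratio.** The sets $T_a$, the element $e^*$ and the set $U$ fit together. By (ii) and $1-\alpha/2\le3/4$,
$$\mathsf{opt}\ge\Big(1-\frac\alpha2\Big)(1-2\delta)+1+\frac{1-\delta}{2}\ge\frac{5-\alpha}2-2\delta.$$

An output without a big element has value at most $(1-\alpha/2)+(\alpha+2\delta)/2=1+\delta$.

Any other output has exactly one big element, which is not $e^*$, and $|S|\le NL+1$. The items outside $D$ contribute at most $\delta$ to $F_0(S)$. By (1), those in $D$ contribute at most $2\delta$. So the value is at most $1+3\delta$.

The ratio is therefore at most $2/(5-\alpha)+3\delta$, and $2/(5-\alpha)=(4k-2)/(9k-5)$. ∎

### Proof of Lemma 3

Pairwise monotonicity gives $y_1\ge0$. For $\ell\in[k]\setminus\{i_1\}$ we have $-a_{i_1}\le a_\ell\le y_2$, which proves part 1.

For part 2, let $p_j=y_j/(y_1+y_2)$. Then
$$\mathbb E y_j=\frac{y_1^2+y_2^2}{y_1+y_2}\ge2p_1y_2=2p_2y_1.$$
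If $\ell=i_1$, then $a_\ell-\mathbb E a_{i_j}=p_2(a_{i_1}-a_{i_2})\le2p_2y_1$. Otherwise $a_\ell\le y_2$, and
$$\mathbb E a_{i_j}\ge(p_1-p_2)a_{i_1}\ge-(p_1-p_2)y_2.$$
So $a_\ell-\mathbb E a_{i_j}\le2p_1y_2$. ∎

### Proof of Lemma 4

Let $\mathbf o$ be optimal for the prefix, and let $\mathbf r$ be its part that has not yet arrived. Consider $2f(\mathbf x)+f(\mathbf x\sqcup\mathbf r)$, which starts at $f(\mathbf o)$ and ends at $3f(\mathbf x)$.

By Lemma 3, this quantity does not decrease when an element is added. It decreases by at most $c(e)f(\mathbf x)/B$ when an element $e$ of $\mathbf o$ is skipped. As $f(\mathbf x)$ never decreases, we get $f(\mathbf o)\le4f(\mathbf x)$.

If $c(\mathbf x)\le B$, then $f(\mathbf x)\le f(\mathbf o)$. Otherwise write $\mathbf x=\mathbf x'\sqcup\mathbf x''$, where $\mathbf x''$ is the shortest suffix of cost above $B$. The acceptance rule gives $f(\mathbf x)-f(\mathbf x')\ge f(\mathbf x')$. Hence
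$$f(\mathbf x)\le2\big(f(\mathbf x)-f(\mathbf x')\big)\le2f(\mathbf x'')\le4f(\mathbf o).$$
The last step holds because $\mathbf x''$ is one pair together with a feasible $k$-set. ∎

### Proof of Theorem 3

**Width and queries.** The candidates are the runs, the snapshots and the best $k$-set seen. They change only as Definition 3 allows.

At most $O(\log(1/\epsilon))$ guesses are active. While $v$ is active, Lemma 4 bounds all feasible values by $32v$. So each run has $\mathrm{poly}(1/\epsilon)$ snapshots and child runs. Each generation adds a large element, so a tree has depth at most $1/\theta\le\epsilon^{-5}$. This gives the width. Each candidate, as well as $\mathbf 0$ and $\mathbf x$, needs at most $k$ queries per element.

**Choice of a tree.** Let $\kappa=2$ for the deterministic version with general $f$, and $\kappa=1$ in the other two cases. The target value is
$$\Lambda=\frac{(1-13\epsilon)\,\mathsf{opt}}{2+\kappa}.$$
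We may assume that every single pair has value below $\Lambda$.

Take the guess $v$ with $v\le\mathsf{opt}<2v$. By Lemma 4, it becomes active and stays active, and the prefix before its activation has optimum below $4\epsilon v$. Remove this prefix from an optimal solution. What remains is a feasible $\mathbf o$ with $f(\mathbf o)\ge(1-4\epsilon)\mathsf{opt}$.

Let $c_S$ and $c_L$ denote the total costs of small and of large elements. We choose $\theta$ and $\mathbf o'\sqsubseteq\mathbf o$ as follows, and put $b=B-c_L(\mathbf o')-2\theta B$.

- **Case 1.** All elements of $\mathbf o$ cost at most $\epsilon^2B$. Take $\theta=\epsilon^2$ and $\mathbf o'=\mathbf o$. Then $b\ge(1-\epsilon)B$.
- **Case 2.** Case 1 fails, and $B-c_L(\mathbf o)\ge2\epsilon^4B$ for $\theta=\epsilon^5$. Take this $\theta$ and $\mathbf o'=\mathbf o$. Then $b\ge(1-\epsilon)(B-c_L(\mathbf o))$.
- **Case 3.** Otherwise take $\theta=\epsilon^5$, and obtain $\mathbf o'$ by deleting the costliest element of $\mathbf o$. Then $b\ge(\epsilon^2-2\epsilon^5)B$ and $c_S(\mathbf o')<2\epsilon^4B\le\epsilon b$. Also $f(\mathbf o')\ge f(\mathbf o)-\Lambda$.

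In Cases 1 and 2 we have $c_S(\mathbf o')\le(1+2\epsilon)b$. In all cases $b\ge\epsilon^4B$, so some listed density satisfies $\Lambda/b\le\tau\le\Lambda/b+\epsilon v/B$. With this density, each case gives
$$f(\mathbf o')-\tau c_S(\mathbf o')\ge(1-6\epsilon)\mathsf{opt}-\Lambda.\tag{2}$$

**A path through the tree.** Fix one tree with these parameters. We follow one run $\mathbf s$ at a time, together with a remainder $\mathbf r\sqsubseteq\mathbf o'$. Start at the root with $\mathbf r=\mathbf o'$.

When the run reads a small element of $\mathbf r$, remove it from $\mathbf r$. When it reaches a large element $e^*$ of $\mathbf r$, remove $e^*$ and *jump* to a child of the latest snapshot, chosen below. The child is created no later than the arrival of $e^*$. Its new element has non-negative gain and costs at most $c(e^*)+\theta^2B$. We follow the child from its creation.

The path *succeeds*, and stops, as soon as $f(\mathbf s)\ge\Lambda$. There are at most $1/\theta$ jumps, so $c_L(\mathbf s)\le c_L(\mathbf o')+\theta B$. Every added small element gains at least $\tau c(e)$. Hence, before success,
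$$c_S(\mathbf s)\le f(\mathbf s)/\tau<b.$$
So every small element and every chosen child fits in the budget. We track the potential
$$\Phi=\kappa f(\mathbf s)+f(\mathbf s\sqcup\mathbf r)-\tau c_S(\mathbf r).$$

**Small elements.** Let $\ell$ be the position of $e$ in $\mathbf r$, with $\ell=0$ if it is absent. Let $\mathbf r'$ be $\mathbf r$ without $e$, and apply Lemma 3 with $\mathbf h=\mathbf s\sqcup\mathbf r'$.

If $e$ is skipped, $\Phi$ changes by $0$ or by $\tau c(e)-a_\ell\ge0$. If $(e,i_j)$ is added, it changes by
$$\kappa y_j+a_{i_j}-a_\ell+\tau c(e)\,\mathbb 1[\ell\ne0].$$
For a random position, the expectation is non-negative by part 2 of Lemma 3. When position $i_1$ is forced, the change is non-negative in each of the following cases:

- if $\ell=0$ or $\kappa=2$, by part 1;
- if $\ell\ne0$ and $y_2<\tau c(e)$, by part 1 and $2(y_2)_+\le y_1+\tau c(e)$;
- if $f$ is monotone, because $a_{i_1}\ge0$ and $a_\ell\le y_1$.

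**Jumps.** Write $\mathbf r=(e^*,\ell)\sqcup\mathbf r'$, and let $\mathbf p$ be the latest snapshot. By orthant submodularity,
$$f(\mathbf s\sqcup\mathbf r)-f(\mathbf p\sqcup\mathbf r)\le f(\mathbf s)-f(\mathbf p)<\eta v.$$
So replacing $\mathbf s$ by $\mathbf p$ lowers $\Phi$ by at most $3\eta v$. Put $\mathbf h=\mathbf p\sqcup\mathbf r'$, and note that $f(\mathbf h)\le2\,\mathsf{opt}$.

Suppose $e^*$ is among the first $1/\eta$ elements of its type at $\mathbf p$. Lemma 3 gives $j\in\{1,2\}$ with $y_j\ge0$ and $y_j+a_{i_j}\ge a_\ell$. Here we use part 2 if $y_2>0$, and part 1 with $j=1$ otherwise. Jump to $\mathbf p\sqcup(e^*,i_j)$, with no further loss.

Otherwise, $1/\eta$ earlier elements of the same type were used at $\mathbf p$. None of them lies in $supp(\mathbf h)$. Give each its best position at $\mathbf p$. Adding all these pairs to $\mathbf h$ leaves a non-negative value. By orthant submodularity, their gains at $\mathbf h$ sum to at least $-f(\mathbf h)$. So one of them, $(e,i)$, has $\Delta_{(e,i)}f(\mathbf h)\ge-2\eta\,\mathsf{opt}$. Equality of types gives
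$$\Delta_{(e,i)}f(\mathbf p)\ge\Delta_{(e^*,\ell)}f(\mathbf h)-\eta v.$$
Jump to $\mathbf p\sqcup(e,i)$. This loses at most $\eta v+2\eta\,\mathsf{opt}$ more.

Each jump thus lowers $\Phi$ by at most $6\eta\,\mathsf{opt}$, and all jumps together by at most $6\epsilon\,\mathsf{opt}$.

**The ratio.** The choice of a child depends only on the coins of its ancestors. The bounds for small elements therefore hold conditionally on the path so far. The path has boundedly many steps, so (2) gives
$$\mathbb E\,\Phi_{\rm end}\ge(1-12\epsilon)\mathsf{opt}-\Lambda=(1+\kappa)\Lambda+\epsilon\,\mathsf{opt}.$$

A failed path ends with $\mathbf r=\mathbf 0$, so it has $\Phi_{\rm end}<(1+\kappa)\Lambda$. Every path has $\Phi_{\rm end}\le4\,\mathsf{opt}$. Hence the path succeeds with probability at least $\epsilon/4$, and with certainty in the deterministic version.

One of the $4/\epsilon^2$ independent trees succeeds with probability at least $1-e^{-1/\epsilon}\ge1-\epsilon$. The expected output is therefore at least
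$$(1-\epsilon)\Lambda\ge\Big(\frac1{2+\kappa}-5\epsilon\Big)\mathsf{opt}.\qquad∎$$
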